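# Variable metric proximal stochastic gradient methods with a fixed mini-batch size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variable metric proximal stochastic gradient methods combine a proximal step, a changing metric and a sampled gradient. Any two of these devices are known to work together. This paper shows that, with a fixed mini-batch size, the three together can fail, and it determines when they do. The failure occurs with vanishing learning rates and with bounded scaling matrices chosen before the mini-batch is drawn. For $\ell_1$-regularized logistic regression with full-rank data and any mini-batch short of the full sample, all but finitely many vectors with a zero entry are possible limits of the iterates. We give an exact criterion for such spurious limits and the sharp order of their stationarity error. For a wide class of regularizers we then characterize the families of metrics that are always safe. No Lipschitz continuity of the gradient is needed for these characterizations.

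**Keywords:** Proximal stochastic gradient methods, Variable metrics, Mini-batch size, Active manifolds

**MSC Classification:** 65K05, 90C15, 62L20

## 1 Introduction

We study the regularized finite-sum problem

$$\min_{x\in\mathbb R^d}\ H(x):=f(x)+R(x),\qquad f(x)=\frac1N\sum_{i=1}^Nf_i(x),\tag{1}$$

where the $f_i$ are continuously differentiable and $R$ is convex and possibly non-smooth.

### 1.1 Variable metric proximal gradient methods

For a symmetric positive definite matrix $S$ and $\alpha>0$, let

$$\mathrm{prox}^S_{\alpha R}(y)=\operatorname{argmin}_x\Big\{\tfrac12\|x-y\|_S^2+\alpha R(x)\Big\}.$$

A variable metric method moves from $x$ towards $\mathrm{prox}^S_{\alpha R}(x-\alpha S^{-1}\nabla f(x))$, with a new $S$ at every iteration. With a line search, its limit points are stationary for every sequence of matrices with eigenvalues in a fixed interval $[1/\mu,\mu]$ [2].

### 1.2 Variable metric proximal stochastic gradient methods

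Replacing $f$ with the average $f_{B_k}$ over a random mini-batch $B_k$ gives

$$x_{k+1}=\mathrm{prox}^{S_k}_{\alpha_kR}\big(x_k-\alpha_kS_k^{-1}\nabla f_{B_k}(x_k)\big).\tag{2}$$

With vanishing learning rates, mini-batches of size one suffice in two cases: when $R=0$ and $S_k$ is chosen before $B_k$ [3], and when $R$ is general and $S_k$ is constant [4, 5].

The analyses of the full scheme ask for more. They use large mini-batches [6], variance reduction [7], or metrics that are monotone [8] or fixed [9]. The Prox-SAM method of Krklec Jerinkić, Porta, Ruggiero and Trombini [1] allows arbitrary bounded metrics and enlarges the mini-batch whenever an additional sample rejects a step. The proof of [1, Theorem 2.1] shows that the size stays below $N$ only if the limit points are stationary for every $f_i+R$. Outside this interpolation regime, a bounded run ends up with the full sample. We ask whether this is necessary, or whether vanishing learning rates could replace the growth of the mini-batch, as they do in the two cases above.

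Two other failures of scaled methods are well known. Adam can fail because $S_k$ is correlated with $B_k$ [10], and removing the correlation repairs it on smooth unconstrained problems [11]. A scaled gradient step followed by a Euclidean projection can fail because the two metrics differ [12]. Neither cause is present in this paper.

### 1.3 Contributions

It is known that noise keeps pushing proximal stochastic gradient iterates off the active manifold [13]. Our starting observation is that an iterate which leaves the manifold in one metric and returns in another lands at a different place. The displacement is of order $\alpha_k$, so it does not become negligible as $\alpha_k\to0$. The effect is analogous to a Brownian ratchet [14]. We obtain the following results.

(i) *An exact criterion for spurious limits.* Let $z$ be non-critical for the restriction of $H$ to its active manifold. Then $z$ is a possible limit of (2) if and only if $R$ is non-differentiable at $z$ and the noise at $z$ is non-trivial (Theorem 2.2). On typical convex problems, the iterates can be made to converge to a prescribed wrong point almost surely, from any starting point (Theorem 2.3).

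(ii) *The size of the error.* If the metrics have condition number at most $\kappa$ and the mini-batch gradient has standard deviation $\sigma$, the worst stationarity error of a limit is of order $(\sqrt\kappa-1)\sigma$ (Theorem 2.1 and Proposition 2.1).

(iii) *A characterization of the safe metrics.* Let $V(x)$ be the subspace parallel to $\partial R(x)$. A family $\mathcal S$ of metrics is safe for all losses if and only if, at every $x$, the subspace $S^{-1}V(x)$ is the same for all $S\in\mathcal S$ (Theorem 3.1). Thus diagonal metrics are safe for the lasso and the group lasso, and unsafe for total variation and for $\ell_1$ or $\ell_2$ balls.

Results (i) and (iii) concern decomposable regularizers, defined in Section 2.1.

### 1.4 Outline of the paper

Section 2 studies the possible limits of (2) when the metrics are unrestricted. Section 3 treats a prescribed family of metrics and shows that the subsampled proximal Newton method can fail. Section 4 concludes. Two auxiliary proofs are in Appendix A.

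### 1.5 Notations

- $\mathcal M_\mu$ is the set of symmetric matrices with eigenvalues in $[1/\mu,\mu]$, and $P_k=S_k^{-1}$.
- $H_B=f_B+R$ and $\partial H=\nabla f+\partial R$. A point $x$ is stationary if $0\in\partial H(x)$.
- $\sigma(x)^2=\mathbb E\|\nabla f_B(x)-\nabla f(x)\|^2$, where $B$ is a random mini-batch.
- $h_K(y)=\sup_{s\in K}s^Ty$ is the support function of $K$, and $\hat y=y/\|y\|$.
- $\Delta w_k=w_{k+1}-w_k$ and $A_n[w]=\sum_{k<n}\alpha_kw_k\big/\sum_{k<n}\alpha_k$.
- $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_k]$. The constant $C$ may change from line to line.

## 2 The algorithm and its possible limits

### 2.1 The algorithm

We consider (2) with $x_0\in\operatorname{dom}R$, under two standing assumptions.

**Assumption 1.** Each $f_i$ is continuously differentiable. The function $R$ is the sum of a finite convex function and the indicator of a non-empty closed convex set.

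**Assumption 2.** The $B_k$ are independent and uniform among the subsets of $\{1,\dots,N\}$ of size $b$. The $\alpha_k>0$ are deterministic and non-increasing, with $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$ and $\alpha_{k+1}/\alpha_k\to1$.

Let $\{\mathcal F_k\}$ be a filtration such that $x_0,B_0,\dots,B_{k-1}$ are $\mathcal F_k$-measurable and $B_k$ is independent of $\mathcal F_k$. The sequence $\{S_k\}$ is *admissible* if it lies in some $\mathcal M_\mu$ and each $S_k$ is $\mathcal F_k$-measurable. A point $z$ is *attainable* if $\mathbb P(x_k\to z)>0$ for some $x_0$ and some admissible sequence.

If the $\nabla f_i$ are $L$-Lipschitz, the Armijo rule of [1] accepts the full step as soon as $\alpha_kL\le\lambda_{\min}(S_k)$. Adding that line search therefore does not prevent the failures described below.

The optimality condition for (2) reads

$$\Delta x_k=-\alpha_kP_k(v_k+\xi_k),\qquad v_k=\nabla f(x_k)+a_k,\quad a_k\in\partial R(x_{k+1}),\tag{3}$$

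where $\xi_k=\nabla f_{B_k}(x_k)-\nabla f(x_k)$. Let $a$ be a subgradient of the finite part of $R$ at $x\in\operatorname{dom}R$. Then $x=\mathrm{prox}^S_{\alpha R}(x+\alpha S^{-1}a)$, and non-expansiveness in the $S$-norm gives

$$\|\mathrm{prox}^S_{\alpha R}(x-\alpha S^{-1}g)-x\|\le\mu\alpha\|g+a\|.\tag{4}$$

Hence $\Delta x_k=O(\alpha_k)$ and $a_k=O(1)$ while $x_k$ stays in a bounded set.

We often use the following consequence of $\sum\alpha_k^2<\infty$. If $D_k$ is a martingale difference bounded by a continuous function of $x_k$, then $\sum\alpha_kD_k$ converges almost surely (a.s.) on the event that $\{x_k\}$ is bounded.

The next notion is a $C^1$ version of one due to Shapiro [15].

**Definition 2.1.** $R$ is *decomposable* at $z\in\operatorname{dom}R$ if, near $z$,

$$R(x)=R_0(x)+h_K(c(x)).$$

Here $R_0$ is a $C^1$ function, $c$ is a $C^1$ map into $\mathbb R^m$ with $c(z)=0$ and $\operatorname{rank}c'(z)=m$, and $K\subset\mathbb R^m$ is a closed convex set with non-empty interior that contains no line. The set $\{c=0\}$ is the *active manifold* of $z$.

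In this case $\partial R(z)=\nabla R_0(z)+c'(z)^TK$ and $V(z)=\operatorname{range}c'(z)^T$. The value $m=0$ corresponds to differentiability at $z$. The following are decomposable at every point of their domain:

- polyhedral functions with full-dimensional domain;
- sums $\sum_j\|D_jx\|$, such as the group lasso and total variation;
- indicators of convex bodies with $C^1$ boundary.

### 2.2 A bound on the error

**Lemma 2.1.** *Almost surely on the event that $\{x_k\}$ converges, say to $z$, we have* $\operatorname{dist}(v_k,\partial H(z))\to0$ *and*

$$A_n[Pv]\to0,\qquad\limsup_nA_n\big[\|v\|_P^2-\|\xi\|_P^2\big]\le0 .\tag{5}$$

*Proof.* The first claim holds because $\{a_k\}$ is bounded and $\partial R$ has closed graph. Summing (3) gives the first relation in (5), since $\sum\alpha_kP_k\xi_k$ converges. By convexity of $R$ and continuity of $\nabla f$,

$$H(x_{k+1})-H(x_k)\le v_k^T\Delta x_k+o(\alpha_k)\le-\frac{\alpha_k}2\big(\|v_k\|_{P_k}^2-\|\xi_k\|_{P_k}^2\big)+o(\alpha_k).$$

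As $\{H(x_k)\}$ is bounded, summation gives the second relation. □

**Theorem 2.1.** *Let $\{S_k\}$ be admissible, with condition numbers at most $\kappa$. Almost surely on the event that $\{x_k\}$ converges, its limit $z$ satisfies*

$$\operatorname{dist}(0,\partial H(z))\le\sqrt\kappa\,\frac{\kappa-1}{\kappa+1}\,\sigma(z)\le\frac32(\sqrt\kappa-1)\,\sigma(z).$$

*Proof.* Let $t_k=\lambda_{\min}(P_k)$, and let $\tilde A_n$ denote the average with weights $\alpha_kt_k$. By martingale convergence, $\tilde A_n[\|\xi\|^2]\to\sigma(z)^2$. Then (5) gives $\limsup\tilde A_n[\|v\|^2]\le\kappa\sigma(z)^2$.

Let $p$ be the element of least norm of $\partial H(z)$, and assume $p\ne0$. We have $\hat p^Tv_k\ge\|p\|-o(1)$ and $\|P_k-\frac{\kappa+1}2t_kI\|\le\frac{\kappa-1}2t_k$. Hence

$$2\hat p^TP_kv_k\ge t_k\big[(\kappa+1)\|p\|-(\kappa-1)\|v_k\|-o(1)\big].$$

Averaging and using (5) yields $(\kappa+1)\|p\|\le(\kappa-1)\sqrt\kappa\,\sigma(z)$. □

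Error terms of order $\sigma$ are familiar from mini-batch analyses such as [17]. For a constant metric they turned out to be removable [4]. We now show that for a variable metric they are not.

### 2.3 A rule for $S_k$ that steers the iterates

Let $R$ be decomposable at $z$. Choose a matrix $F$ such that $J=\binom{c'(z)}{F}$ is square and invertible, and use the local coordinates

$$(y,u)=\Phi(x)=\big(c(x),F(x-z)\big).$$

To a metric $S$ we associate $Q=JS^{-1}J^T$, written in blocks, together with

$$T=Q_{uy}Q_{yy}^{-1},\qquad\Lambda=Q_{uu}-TQ_{yu}.$$

**Lemma 2.2.** *The function $h_K$ is Lipschitz continuous on its domain. Moreover, fix $\mu,D,\omega>0$. Let $x\in\operatorname{dom}R$ be close enough to $z$, let $\alpha$ be small enough, and let $S\in\mathcal M_\mu$ and $\|g\|\le D$. Then the coordinates of $x^+=\mathrm{prox}^S_{\alpha R}(x-\alpha S^{-1}g)$ satisfy*

$$y^+-y=-\alpha Q_{yy}\big(\tilde g^y+T^T\tilde g^u+s\big),\qquad u^+-u=T(y^+-y)-\alpha\Lambda\tilde g^u,\tag{6}$$

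*where $s\in\partial h_K(y^+)$ and $\|\tilde g-J^{-T}(g+\nabla R_0(z))\|\le\omega$.*

The proof is in Appendix A.1. The term $T(y^+-y)$ is the source of all the failures. It telescopes when the metric is constant, but not when the metric varies.

**Definition 2.2.** A point $z$ is *steerable* if $R$ is decomposable at $z$ with $1\le m<d$, and there is a matrix $W$ with $c'(z)W=I$ such that the vectors

$$w_B=-W^T\big(\nabla f_B(z)+\nabla R_0(z)\big)$$

have mean $w\in\operatorname{int}K$ but do not all lie in $K$.

In words, along the transversal subspace $\operatorname{range}W$ the point $z$ is a sharp minimizer of $H$, while some mini-batch pushes away from it.

For a steerable $z$ we choose $F$ with $FW=0$. Then $G_B=J^{-T}(\nabla f_B(z)+\nabla R_0(z))$ has $y$-component $-w_B$. The following rule aims at a target $\bar x=\Phi^{-1}(0,\bar u)$ on the active manifold.

> **Algorithm 1** Steering rule for the scaling matrix
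>
> Fix $\theta,\gamma,\eta,\varepsilon>0$.
>
> *Step 1.* Compute $(y_k,u_k)=\Phi(x_k)$. Let $\tau_k$ be the unit vector along $\bar u-u_k$, or $0$ if $u_k=\bar u$.
>
> *Step 2.* If $\|y_k\|\le\theta\alpha_k$, set $\gamma_k=1$ and $T_k=0$. Otherwise set $\gamma_k=\gamma$ and $T_k=-\eta\tau_k\hat y_k^T$.
>
> *Step 3.* Set $Q_k=\gamma_k\begin{pmatrix}I&T_k^T\\T_k&T_kT_k^T+\varepsilon I\end{pmatrix}$ and $S_k=J^TQ_k^{-1}J$.

**Lemma 2.3.** *Let $z$ be steerable. There are parameters for Algorithm 1, arbitrarily small open neighbourhoods $U\subset U'$ of $z$, and a constant $C_*$, all independent of $\{\alpha_k\}$, with the following property.*

*Let $\bar x\in U$ lie on the active manifold. Apply the rule from a stopping time $k_0$ such that $x_{k_0}\in U$ and $p_0:=C_*\sum_{k\ge k_0}\alpha_k^2\le1$. Then a.s. the iterates either leave $U'$ or converge to $\bar x$, and they leave $U'$ with conditional probability at most $p_0$.*

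*Proof.* Choose $\rho>0$ such that $K$ contains the ball of radius $4\rho$ around $w$, and $\operatorname{dist}(w_{B^*},K)\ge4\rho$ for some $B^*$. Let $q=\mathbb P(B_k=B^*)$, and let $\ell$ be the Lipschitz constant of $h_K$. Set

$$D=\rho+\max_B\|G_B\|,\quad L=D+2\rho+\ell,\quad\theta=\frac{q\rho}2,\quad\gamma=\frac{\theta\rho}{6L^2},\quad\eta=\frac\rho D,\quad\varepsilon=\frac{\eta\theta}{4D}.$$

These values confine $S_k$ to some $\mathcal M_\mu$. Let $U'=\{\|y\|<r,\|u\|<r\}$. For small $r$ and $\alpha_k$, Lemma 2.2 applies on $U'$ with $\|\tilde g-G_{B_k}\|\le\rho$. We take $C_*$ so large that $p_0\le1$ forces $\alpha_k$ to be this small. Then

$$\Delta y_k=\alpha_k\gamma_k(w_{B_k}-s_k+e_k),\quad\|e_k\|\le2\rho,\qquad\|\Delta u_k-T_k\Delta y_k\|\le\alpha_k\gamma_k\varepsilon D,\tag{7}$$

with $s_k\in\partial h_K(y_{k+1})\subset K$. Since $-s_k^T\Delta y_k\le h_K(y_k)-h_K(y_{k+1})\le\ell\|\Delta y_k\|$, multiplying the first equation by $\Delta y_k$ gives $\|\Delta y_k\|\le\alpha_k\gamma_kL$. It follows that $\|s_k-w\|\le3L$ and $\|\Delta u_k\|\le2\alpha_k\gamma_kL$.

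Suppose first that $\|y_k\|\le\theta\alpha_k$. If $B_k=B^*$, then $\|y_{k+1}\|\ge(2\rho-\theta)\alpha_k\ge\rho\alpha_k$. Thus

$$\mathbb E_k\big[\Delta\|y_k\|\big]\ge(q\rho-\theta)\alpha_k=\theta\alpha_k.\tag{8}$$

Suppose next that $\|y_k\|>\theta\alpha_k$. Then $y_{k+1}\ne0$ and $\|\hat y_{k+1}-\hat y_k\|\le2\gamma L/\theta=\rho/(3L)$. Also

$$(s_k-w)^T\hat y_{k+1}=h_K(\hat y_{k+1})-w^T\hat y_{k+1}\ge4\rho,$$

so $(s_k-w)^T\hat y_k\ge3\rho$. From (7) and $\hat y_k^T\Delta y_k\le\Delta\|y_k\|\le\hat y_{k+1}^T\Delta y_k$ we obtain

$$\mathbb E_k[\hat y_k^T\Delta y_k]\le-\gamma\rho\alpha_k,\qquad\mathbb E_k\big[\Delta\|y_k\|\big]\le-\tfrac23\gamma\rho\alpha_k.\tag{9}$$

Now put $Z_k=\|u_k-\bar u\|-\frac\eta2\|y_k\|$. For $u_k\ne\bar u$,

$$\Delta\|u_k-\bar u\|\le-\tau_k^T\Delta u_k+\frac{\|\Delta u_k\|^2}{2\|u_k-\bar u\|}.$$

The quantity $-\tau_k^TT_k\Delta y_k-\frac\eta2\Delta\|y_k\|$ equals $-\frac\eta2\Delta\|y_k\|$ in the first case. In the second it is at most $\frac\eta2\hat y_k^T\Delta y_k$. By (7)–(9), in both cases

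$$\mathbb E_k[\Delta Z_k]\le\alpha_k\gamma_k\Big(\varepsilon D-\frac{\eta\theta}2+\frac{2\alpha_kL^2}{\|u_k-\bar u\|}\Big)\le-\frac{\gamma\eta\theta}8\alpha_k\qquad\text{if }Z_k>\frac{16L^2}{\eta\theta}\alpha_k.\tag{10}$$

Apply Lemma A.1 to $\|y_k\|$ and to $Z_k$, stopped at the exit from $U'$. If there is no exit, then $y_k\to0$ and $\limsup Z_k\le0$, so $x_k\to\bar x$.

Finally, let $U=\{\|y\|<r/8,\|u\|<r/8\}$. For large $C_*$, both martingales of Lemma A.1 stay below $r/16$ in absolute value with probability at least $1-p_0$. On that event $\|y_k\|\le r/4$ and $Z_k\le3r/8$ up to and including the exit time. Hence $\|u_k\|\le5r/8$, and no exit occurs. □

### 2.4 The set of possible limits

We call the noise *trivial* at $z$ in either of two cases:

- all the $\nabla f_B(z)$ coincide;
- $\partial R(z)-a$ is a cone for some $a\in\partial R(z)$, and $\nabla f_B(z)+a=\lambda_B(\nabla f(z)+a)$ with $\lambda_B\ge0$ for every $B$.

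**Theorem 2.2.** *Let $R$ be decomposable at $z$, and let $z$ be non-critical for the restriction of $H$ to its active manifold. The following are equivalent.*

a. *$z$ is attainable.*

b. *$R$ is not differentiable at $z$, and the noise at $z$ is not trivial.*

c. *$z$ is steerable.*

*Proof.* Let $g_B=\nabla f_B(z)+\nabla R_0(z)$, with mean $g$, and let $\Pi$ be the orthogonal projector onto $V(z)^\perp$. The hypothesis says that $\Pi g\neq0$. In particular $m<d$ and $z$ is not stationary.

(c ⇒ a) Multiplying every $S_k$ by a constant is equivalent to dividing every $\alpha_k$ by it. So we can make $p_0<1$ in Lemma 2.3, with $k_0=0$ and $x_0=\bar x=z$. After an exit from $U'$ we set $S_k=I$.

(b ⇒ c) We have $m\ge1$. The possible matrices $W$ are $W_0+X$, where $X$ has range in $V(z)^\perp$, and then $w_B=-W_0^Tg_B-X^T\Pi g_B$. As $X$ varies, $w$ takes every value in $\mathbb R^m$.

Suppose that $z$ is not steerable. If some $\Pi g_B$ were not a multiple of $\Pi g$, the pair $(w,w_B)$ would take every value. Since $K\ne\mathbb R^m$, this would make $z$ steerable. So $\Pi g_B=\lambda_B\Pi g$ and $w_B=\lambda_Bw+\beta_B$, with $\beta_B$ independent of $X$.

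Each map $w\mapsto\lambda_Bw+\beta_B$ sends $\operatorname{int}K$, and hence $K$, into $K$. The mean of these maps is the identity. As $K$ contains no line, it has an extreme point $w_0$, which all the maps must fix. Thus

$$w_B-w_0=\lambda_B(w-w_0),\qquad\lambda_B(K-w_0)\subset K-w_0 .$$

Extremality of $w_0$ forces $\lambda_B\ge0$. Put $a=\nabla R_0(z)+c'(z)^Tw_0$. The vectors $\nabla f_B(z)+a$ and $\lambda_B(\nabla f(z)+a)$ have the same images under $\Pi$ and under $W^T$, so they are equal. If every $\lambda_B$ is $1$, the gradients coincide. Otherwise some $\lambda_B$ exceeds $1$, and the convex set $K-w_0$ is a cone. In both cases the noise is trivial, contrary to b.

(a ⇒ b) We work on the event $x_k\to z$. If $\partial H(z)=\{p\}$, Lemma 2.1 gives $A_n[p^TPp]\to0$, so $p=0$, a contradiction. If the gradients coincide at $z$, Theorem 2.1 gives a contradiction.

In the remaining trivial case, $h_K$ is linear on its domain. Near $z$, therefore, $R$ agrees on $\operatorname{dom}R$ with a $C^1$ function whose gradient at $z$ is $a$. Consequently

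$$(a_k-a)^T\Delta x_k\ge R(x_{k+1})-R(x_k)-a^T\Delta x_k=o(\alpha_k).$$

Let $p=\nabla f(z)+a$. Then $v_k+\xi_k=\lambda_{B_k}p+(a_k-a)+o(1)$, and (3) gives

$$\lambda_{B_k}p^T\Delta x_k\le-\alpha_k\|v_k+\xi_k\|_{P_k}^2+o(\alpha_k).$$

At the indices with $\lambda_{B_k}=0$, this forces $v_k+\xi_k\to0$ and $\Delta x_k=o(\alpha_k)$. The inequality therefore holds for all $k$ with $\max_B\lambda_B$ in place of $\lambda_{B_k}$. Summing it gives $A_n[\|v+\xi\|^2]\to0$, and hence $A_n[v]\to0$. By Lemma 2.1 and convexity of $\partial H(z)$, the point $z$ is stationary, again a contradiction. □

On convex problems the failure is global.

**Theorem 2.3.** *Let $f$ be strictly convex, let the $\nabla f_i$ be Lipschitz continuous, and let $x^*$ solve (1).*

a. *Suppose that $R$ is decomposable at $x^*$ with $1\le m<d$, and that $0\in\operatorname{ri}\partial H(x^*)$. Then $x^*$ is steerable if and only if it is non-stationary for some $H_B$.*

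b. *Let $\Gamma\ni x^*$ be a connected set of steerable points which, near each of its points, lies in the active manifold of that point. For every $\bar x\in\Gamma$ and every $x_0$, there is an admissible sequence such that $x_k\to\bar x$ a.s.*

*Proof.* a. In the notation of the previous proof, $\Pi g=0$ and $w\in\operatorname{int}K$ for every $W$. The inclusion $w_B\in K$ holds for every $W$ exactly when $\Pi g_B=0$ and $-W_0^Tg_B\in K$. This means $0\in\partial H_B(x^*)$.

b. When $S_k=I$, non-expansiveness of the proximal map gives

$$\mathbb E_k\|x_{k+1}-x^*\|^2\le(1+C\alpha_k^2)\|x_k-x^*\|^2-2\alpha_k(\nabla f(x_k)-\nabla f(x^*))^T(x_k-x^*)+C\alpha_k^2 .$$

By the Robbins–Siegmund lemma [18], $\|x_k-x^*\|$ converges and the middle terms are summable, a.s. Strict convexity then gives $x_k\to x^*$, from any point and any starting time.

Cover $\Gamma$ by neighbourhoods $U$ from Lemma 2.3, each so small that $\Gamma\cap U$ lies in the active manifold. By connectedness there is a finite chain $U_1,\dots,U_n$ with $x^*\in U_1$ and $\bar x\in U_n$, and there are points $z_j\in\Gamma\cap U_j\cap U_{j+1}$.

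Use $S_k=I$ until $x_k\in U_1$ and the $n$ bounds $p_0$ sum to at most $1/2$. For $j=1,\dots,n-1$, steer towards $z_j$ until $x_k\in U_{j+1}$. Then steer towards $\bar x$. If the iterates leave the current $U_j'$, start again. Each attempt succeeds with conditional probability at least $1/2$, and a failed attempt ends in finite time. So some attempt succeeds a.s. □

The condition in item a is the failure of interpolation at the level of the mini-batch. For $b=1$, it is the condition that sends Prox-SAM to the full sample.

**Corollary 2.1.** *Let $R=\lambda\|\cdot\|_1$ with $\lambda>0$, and let $b<N$. Let the $f_i$ be logistic losses whose feature vectors span $\mathbb R^d$, with $d\ge2$.*

a. *With at most $3^d$ exceptions, a point is attainable if and only if it has a zero entry.*

b. *Suppose that $x^*$ has a zero entry, that $0\in\operatorname{ri}\partial H(x^*)$, and that $\partial_jf_i(x^*)$ depends on $i$ for some $j$ with $x_j^*\ne0$. Then every point with the sign pattern of $x^*$ is the a.s. limit of (2), from any $x_0$, for some admissible sequence.*

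*Proof.* The active manifolds are the sets of constant sign pattern. By strict convexity, each contains at most one critical point of the restriction of $H$.

Each $\nabla f_i$ is a non-zero multiple of its feature vector, so these gradients never all coincide. Exchanging one index in a mini-batch shows that the same is true of the $\nabla f_B$. At a point with a zero entry, $\partial R$ is bounded and is not a singleton, so it is not a translated cone. Item a now follows from Theorem 2.2.

The same exchange shows that $x^*$ is non-stationary for some $H_B$. Item b follows from Theorem 2.3. □

Theorem 2.1 is sharp up to an absolute constant.

**Proposition 2.1.** *For every $\kappa>1$ there is a strongly convex quadratic problem on a half-plane with a point $z$ that is attainable with condition numbers at most $\kappa$ and satisfies*

$$\operatorname{dist}(0,\partial H(z))=\tfrac1{40}(\sqrt\kappa-1)\,\sigma(z)>0 .$$

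*Proof.* Put $r=\sqrt\kappa$ and $\beta=(r-1)/40$. Let $x=(y,u)\in\mathbb R^2$, let $R$ be the indicator of $\{y\ge0\}$, and take $b=1$ and

$$f_{1,2}(x)=(\tfrac12\pm1)y+\beta u+\tfrac12\|x\|^2 .$$

At $z=0$ we have $\sigma=1$ and $\operatorname{dist}(0,\partial H)=\beta$. Use Algorithm 1 with $J=I$, $\bar u=0$ and

$$\theta=\tfrac14,\qquad\gamma=\tfrac18,\qquad\eta=\frac{2(r-1)}{(r+1)^2},\qquad\varepsilon=\frac4{(r+1)^2}.$$

The condition number of $Q_k$ is at most $r^2$ if $1+\eta^2+\varepsilon\le(r+1/r)\sqrt\varepsilon$. This is equivalent to $\eta^2\le\frac{(r-1)^2(r+2)}{r(r+1)^2}$, which holds. Moreover $\eta\beta\le1/20$ and $\varepsilon\beta=\eta/20$.

First neglect the term $x$ in the gradients. If $y_k\le\alpha_k/4$, then $\mathbb E_k[\Delta y_k]\ge\alpha_k/8$. Otherwise the constraint is inactive in that step, and $\mathbb E_k[\Delta y_k]\le-\frac9{20}\gamma\alpha_k$. In both cases

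$$\mathbb E_k[\Delta Z_k]\le\alpha_k\gamma_k\Big(\frac\eta{20}-\frac\eta{16}\Big)\qquad\text{if }|u_k|>C\alpha_k.$$

The neglected term is arbitrarily small near $0$, so these drifts keep their signs there. They replace (9) and (10) in the proof of Lemma 2.3, and we conclude as in Theorem 2.2. □

## 3 The convergence analysis for a prescribed family of metrics

In practice the metrics come from a structured family $\mathcal S\subset\mathcal M_\mu$, such as the diagonal matrices. We now determine which families are safe.

### 3.1 A descent property over several iterations

Call $R$ *compatible* if it satisfies Assumption 1, is decomposable at every point of its domain, and every $V(x)$ is invariant under every $S\in\mathcal S$.

The usual differential inclusion argument [5] does not apply even then. The inclusion $\dot x\in-\operatorname{conv}\bigcup_{S\in\mathcal S}S^{-1}\partial H(x)$ can have non-stationary equilibria, for instance at the origin when $R=\|\cdot\|$. We show instead that rare sequences of samples free the iterates from such points. The induction on faces used below is in the spirit of the analysis of random walks in orthants [16].

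Let $\pi$ be a finitely supported law on $\mathbb R^d$ with mean $g$, and put $\Psi(x)=R(x)+g^Tx$. A *$\pi$-run with step $\alpha$ and error $\omega$* is an adapted sequence in $\operatorname{dom}R$ satisfying

$$x_{j+1}=\mathrm{prox}_{\alpha R}^{S_j}\big(x_j-\alpha S_j^{-1}(G_j+e_j)\big).$$

Here $S_j\in\mathcal S$ is $\mathcal F_j$-measurable, $G_j$ and $e_j$ are $\mathcal F_{j+1}$-measurable, $\|e_j\|\le\omega$, and $G_j$ has law $\pi$ and is independent of $\mathcal F_j$.

If $\operatorname{supp}\pi'\subset\operatorname{supp}\pi$, the change of measure with density

$$\prod_{j<n}\pi'(G_j)/\pi(G_j)\tag{11}$$

turns $n$ steps of a $\pi$-run into a $\pi'$-run.

**Lemma 3.1.** *Let $R$ be compatible, $z\in\operatorname{dom}R$ and $0\notin g+\partial R(z)$. There are $n\in\mathbb N$ and $\delta,\omega>0$ such that*

$$\mathbb E_0[\Psi(x_n)-\Psi(x_0)]\le-\delta\alpha$$

*for every $\pi$-run with step $\alpha\le\omega$, error $\omega$ and $\|x_0-z\|\le\omega$.*

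*Proof.* The conclusion is stable in two ways. By (4) and (11), it persists with a smaller $\delta$ for laws close to $\pi$ on a fixed finite set. It also persists for any multiple of $n$, if $\|x_0-z\|\le\omega/2$ and $\alpha$ is small enough. So if it holds for every pair in a compact set of points and laws, it holds there with common constants.

We use induction on $m=\dim V(z)$, over all compatible functions and all laws. If $m=0$, take $n=1$. Up to an arbitrarily small multiple of $\alpha$, the expected change is $-\alpha\|\nabla\Psi(z)\|_{P_0}^2$. Let now $m\ge1$.

*Step 1: reduction to a homogeneous problem.* After a rotation and a linear change of $c$ and $K$, we may assume $J=I$. Every $S\in\mathcal S$ is then block diagonal with respect to $(y,u)$. Let $\bar R(y,u)=h_K(y)$. This function is compatible, for three reasons.

- It is closed, convex and Lipschitz on its domain, so it satisfies Assumption 1.
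- It equals $(R-R_0)\circ\Phi^{-1}$ near $0$. So it is decomposable there, and by homogeneity on its whole domain.
- Let $\bar V(\zeta)$ be the subspace parallel to $\partial\bar R(\zeta)$, and let $x_t=\Phi^{-1}(t\zeta)$. The invariant subspaces $V(x_t)=\Phi'(x_t)^T\bar V(\zeta)$ converge to $\bar V(\zeta)$ as $t\downarrow0$.

By Lemma 2.2, $\Phi(x_j)/\alpha$ is a run for $\bar R$ with unit step, samples $G_j+\nabla R_0(z)$ and a slightly larger error. Over a fixed number of steps, the increments of the corresponding $\bar\Psi$ and of $\Psi/\alpha$ differ by $o(1)$ as $x_0\to z$ and $\alpha\to0$.

We may therefore assume that $R(y,u)=h_K(y)$, $\alpha=1$ and $0\notin g+K\times\{0\}$. It suffices to find a number of steps and an error level for which $\Psi$ decreases by at least $1$ in expectation, from every starting point. By (4), the increments of the run and of $\Psi$ are now uniformly bounded.

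If $g^u=0$, we also replace each $G_j$ with $(G_j^y,0)$. Since the metrics are block diagonal, this changes neither $y_j$ nor $\Psi(x_j)$.

*Step 2: descent far from the manifold.* By separation, there is $x^\circ$ with $\Psi(x^\circ)<0$. Pick $G^*\in\operatorname{supp}\pi$ with $(G^*-g)^Tx^\circ\le0$. For $t\in[0,1]$, let $\pi_t$ be the mixture of $\pi$ and the point mass at $G^*$, with weights $1-t$ and $t$. Let $g_t$ and $\Psi_t$ be the corresponding mean and function. Then $\Psi_t(x^\circ)<0$, so $0\notin g_t+K\times\{0\}$.

For $y\neq0$, the set $\partial h_K(y)\subset K$ has dimension less than $m$. Apply the induction hypothesis to the points $(y,0)\in\operatorname{dom}R$ with $\|y\|=1$ and to the laws $\pi_t$. These form a compact set. Translating in $u$ and rescaling by $\|y_0\|$, we obtain $n,\delta,\omega,Y$ such that, for all $t$, every $\pi_t$-run with unit step and error $\omega$ satisfies

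$$\mathbb E_0[\Psi_t(x_n)-\Psi_t(x_0)]\le-\delta\qquad\text{if }\|y_0\|\ge Y.\tag{12}$$

Divide a $\pi$-run into rounds of $n$ steps. Call a round *inner* if it starts with $\|y\|<Y$. We estimate the change of $\Psi$ over $r$ rounds, with constants independent of $r$.

*Step 3: the case $g^u\ne0$.* Since the metrics are block diagonal, $\Delta u_j=-(P_j)_{uu}(G_j^u+e_j^u)$. For small $\omega$, the quantity $(g^u)^Tu$ therefore has drift at most $-\delta'<0$ in every round.

Before the first inner round and after the last one, use (12). Between these two rounds, $h_K(y)+(g^y)^Ty$ changes by at most a constant, and we use the drift of $(g^u)^Tu$. By Doob's inequality, the maxima of the two martingale parts have expectation $O(\sqrt r)$. The expected change of $\Psi$ is thus at most $-\min(\delta,\delta')r+O(\sqrt r)$, which is below $-1$ for large $r$.

*Step 4: the case $g^u=0$.* Now $|\Psi_t(x)|\le C\|y\|$ on $\operatorname{dom}R$. Put $Y'=CY$. A round that starts with $\Psi_t\le-Y'$ for some $t$ is not inner.

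We claim that, for any fixed $Y''\ge Y'$, a run starting at an inner round reaches $\{\Psi\le-Y''\}$ within a bounded number of rounds, with probability bounded away from zero.

First, suppose that $G_j=G^*$ at every step. For some $s_j\in K$ and $p_j=G^*+(s_j,0)$, convexity gives

$$\Psi_1(x_{j+1})-\Psi_1(x_j)\le-p_j^TP_j(p_j+e_j).$$

As $\|p_j\|$ is bounded away from zero, the right side is below a negative constant when $\omega$ is small. So $\Psi_1\le-Y'$ after a bounded number of rounds.

Next, suppose that $\Psi_t\le-Y'$. By (12) and the bound on the increments, the next round lowers $\Psi_t$ by at least $\delta/2$ with $\pi_t$-probability bounded away from zero. The density (11) is bounded, so the same holds under $\pi$. Fix a large integer $l$. If $t\ge1/l$, such a round also lowers $\Psi_{t-1/l}$ by at least $\delta/4$.

The current point lies in a bounded range of $y$, because only a bounded number of rounds has elapsed. So a bounded number of such rounds in succession leads to $\Psi_{t-1/l}\le-Y'$. We repeat this for $t=1,1-1/l,\dots,1/l$, and then continue with $t=0$ until $\Psi\le-Y''$. This proves the claim.

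For small $\beta>0$, (12) makes $e^{\beta\Psi}$, observed once per round, a supermartingale until the next inner round. From $\{\Psi\le-Y''\}$, another inner round therefore occurs with probability at most $e^{-\beta(Y''-Y')}$. This is at most $1/2$ for large $Y''$. Together with the claim, it bounds the expected total number of inner rounds by a constant. By (12), the expected change of $\Psi$ over $r$ rounds is at most $-\delta r+O(1)$, which is below $-1$ for large $r$. □

### 3.2 The characterization

**Theorem 3.1.** *Let $R$ be decomposable at every point of its domain, and let $\emptyset\ne\mathcal S\subset\mathcal M_\mu$. The following are equivalent.*

a. *For every $x\in\operatorname{dom}R$, the subspace $S^{-1}V(x)$ does not depend on $S\in\mathcal S$.*

b. *Take any continuously differentiable losses such that the set of stationary values of $H$ has empty interior, any mini-batch size, and any admissible sequence in $\mathcal S$. Then, a.s. on the event that $\{x_k\}$ is bounded, $H(x_k)$ converges and every limit point of $\{x_k\}$ is stationary.*

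c. *Take any losses $f_i(x)=\frac12\|x-p_i\|^2$, mini-batches of size one, and any sequence that alternates between two matrices of $\mathcal S$. Then $x_k$ converges to the solution with positive probability.*

*Proof.* (a ⇒ b) After a linear change of variables we may assume $I\in\mathcal S$. Then $R$ is compatible.

Let $z\in\operatorname{dom}R$ be non-stationary, and let $\pi$ be the law of $\nabla f_B(z)$. If $x_k$ is near $z$ and $k$ is large, any fixed number of subsequent iterations form a $\pi$-run with step $\alpha_k$ and small error. Indeed, by (3), the variations of the gradients and of the learning rate can be absorbed into the error. The increments of $H$ and $\Psi$ differ by a small multiple of $\alpha_k$.

By Lemma 3.1 and a finite covering, every compact set $X\subset\operatorname{dom}R$ of non-stationary points admits $n$ and $\delta>0$ such that

$$\mathbb E_k[H(x_{k+n})-H(x_k)]\le-\delta\alpha_k\qquad\text{if }x_k\in X\text{ and }k\text{ is large}.$$

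Sum over multiples of $n$ and use martingale convergence. Almost surely, whenever $x_k,\dots,x_{k'}\in X$,

$$H(x_{k'})-H(x_k)\le-\frac\delta n\sum_{j=k}^{k'-1}\alpha_j+o(1)\qquad(k\to\infty),\tag{13}$$

uniformly in $k'$. By a countable exhaustion, this holds a.s. for all such $X$ at once.

The rest is the standard Sard-type argument (compare [5]). Let $\{x_k\}$ lie in a closed ball. The stationary values attained in that ball form a compact set with empty interior. If $H(x_k)$ did not converge, it would cross upwards infinitely often, with vanishing increments, a closed interval free of these values. This contradicts (13).

If a limit point were non-stationary, then by (4) the iterates would stay near it over infinitely many stretches on which $\sum\alpha_j$ exceeds a fixed positive number. By (13), this contradicts the convergence of $H(x_k)$.

(b ⇒ c) It suffices to show that $\{x_k\}$ is bounded. Here $\{\xi_k\}$ is bounded and $q_k=v_k+\Delta x_k\in\partial H(x_{k+1})$. For large $k$, (3) and convexity give

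$$H(x_{k+1})-H(x_k)\le-\alpha_kq_k^T(S_k-\alpha_kI)^{-1}(q_k+\xi_k).$$

So $H$ can increase only when $\|q_k\|\le C$. In that case $H(x_{k+1})\le\min H+C^2/2$ by strong convexity. Hence $\{H(x_k)\}$ and $\{x_k\}$ are bounded.

(c ⇒ a) Suppose that $S^{-1}V(z)\ne S'^{-1}V(z)$. Choose $F$ with kernel $S^{-1}V(z)$, and let $Q,Q'$ correspond to $S,S'$. In (6), the coupling matrix is $0$ for $S$ and some $T\ne0$ for $S'$.

Pick $w^\circ\in\operatorname{int}K$ and $\tau$ with $\nu=T^T\tau\ne0$. Since $K$ contains no line, after a change of sign the ray from $w^\circ$ in direction $\nu$ meets the boundary of $K$ at a point $s^*$. Scale $\tau$ so that $s^*-\nu$ and $w^\circ+\nu$ lie in $\operatorname{int}K$. Let $y^*\neq0$ be an outer normal to $K$ at $s^*$. Then $\nu^Ty^*>0$.

For small $\delta>0$ and large $N$, choose the $p_i$ so that the vectors $G_i=J^{-T}(\nabla f_i(z)+\nabla R_0(z))$ are

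$$G_1=\big(-s^*-\delta Q_{yy}^{-1}y^*,\ \tau\big),\qquad G_i=\Big(-w^\circ,\ -\frac\tau{N-1}\Big)\quad(i\ge2).$$

Their mean lies in $-K\times\{0\}$, so $z$ is the solution.

Assume that $x_k\to z$, and write $B_k=\{i_k\}$. By (6), $\Delta y_k=\alpha_k(Q_k)_{yy}(w_k-s_k+o(1))$ with $s_k\in\partial h_K(y_{k+1})$, where $w_k$ is given by this table.

| | $i_k=1$ | $i_k\ge2$ |
|---|---|---|
| $S_k=S$ | $s^*+\delta Q_{yy}^{-1}y^*$ | $w^\circ$ |
| $S_k=S'$ | $s^*-\nu+\delta Q_{yy}^{-1}y^*$ | $w^\circ+\nu/(N-1)$ |

We first show that $y_k=0$ infinitely often. Let $\varphi(y)=h_K(y)-y^Tw^\circ\ge0$, so that $\Delta\varphi(y_k)\le(s_k-w^\circ)^T\Delta y_k$. If $y_{k+1}\ne0$, then $s_k$ lies on the boundary of $K$ and is bounded away from $w^\circ$. For large $N$ and $k$, we then have $\Delta\varphi(y_k)\le-\delta_0\alpha_k$ when $i_k\ge2$, and $\Delta\varphi(y_k)\le C\alpha_k$ when $i_k=1$. The constants $\delta_0,C>0$ do not depend on $N$. Take $(N-1)\delta_0>C$. If $y_k\ne0$ for all large $k$, then $\varphi(y_k)\to-\infty$ a.s., which is impossible.

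Next, $y_{k+1}=0$ whenever $(Q_k)_{yy}^{-1}y_k/\alpha_k+w_k+o(1)\in K$. Three entries of the table lie in a compact subset of $\operatorname{int}K$, uniformly for small $\delta$. In these three cases, for small $\delta$ and large $k$, the bound $\|y_k\|\le2\delta\|y^*\|\alpha_k$ implies $y_{k+1}=0$. In the remaining case, $y_k=0$ implies $y_{k+1}=\alpha_k(\delta y^*+o(1))$, because $s^*\in\partial h_K(y^*)$ and proximal maps are Lipschitz.

Eventually, then, each step with $S$ starts at $y=0$. It moves to $\alpha_k(\delta y^*+o(1))$ if $i_k=1$ and stays at $y=0$ otherwise. The following step, with $S'$, ends at $y=0$. As $G^u_{i_k}$ has mean zero, the second equation in (6) gives, a.s.,

$$\frac{\tau^Tu_n}{\sum_{k<n}\alpha_k}\to-\frac{\delta\,\nu^Ty^*}{2N}\ne0 .$$

This contradicts $u_n\to0$. Hence $\mathbb P(x_k\to z)=0$ for every $x_0$. □

### 3.3 Consequences for practical choices of $S_k$

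**Diagonal matrices.** Let $\mathcal S$ consist of all diagonal matrices in $\mathcal M_\mu$, with $\mu>1$. Condition a then says that every $V(x)$ is a coordinate subspace.

- It holds for the $\ell_1$ norm, for box constraints and for group lasso penalties, overlapping or not. For these, mini-batches of size one suffice, however fast the metric varies.
- For $d\ge2$, it fails for total variation, for the $\ell_\infty$ norm and for the indicators of $\ell_1$ and $\ell_2$ balls, however close $\mu$ is to $1$.

Condition a resembles the requirement in [12] that the scaling be diagonal with respect to the active constraints. There it compensates for an unscaled projection. Here the noise makes it necessary even though the proximal step is correctly scaled.

**Subsampled Hessians.** Computing $S_k$ from an additional, independent sample does not remove the effect.

**Proposition 3.1.** *Let $0<\rho<1$ and $x=(y,u)\in\mathbb R^2$, and let $R$ be the indicator of $\{y\ge0\}$. With $P_\pm=\left(\begin{smallmatrix}1&\pm\rho\\\pm\rho&1\end{smallmatrix}\right)$, put*

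$$f_1(x)=u+\tfrac12x^TP_+^{-1}x,\qquad f_2(x)=2y-u+\tfrac12x^TP_-^{-1}x .$$

*Let $b=1$, and let $S_k$ be the Hessian of a second, independently drawn component. Then $x_k$ converges to the solution $x^*=0$ with probability zero.*

*Proof.* Assume that $x_k\to0$. By (6),

$$y_{k+1}=\max\{0,\,y_k-\alpha_k(G_k^y\pm\rho G_k^u+o(1))\},\qquad\Delta u_k=\pm\rho\Delta y_k-\alpha_k(1-\rho^2)(G_k^u+o(1)),$$

where $G_k$ is $(0,1)$ or $(2,-1)$, and the sign is that of $P_k$.

A step with $P_+$ has $\Delta y_k\le-\min\{y_k,(\rho-o(1))\alpha_k\}\le0$. A step with $P_-$ and $f_1$ ends at $y_{k+1}\ge(\rho-o(1))\alpha_k$. A step of the second kind followed by one of the first kind occurs with frequency $1/8$. Therefore, a.s.,

$$u_n+\rho y_n=2\rho\sum_{k<n,\ P_k=P_+}\Delta y_k+o\Big(\sum_{k<n}\alpha_k\Big)\le-\Big(\frac{\rho^2}4-o(1)\Big)\sum_{k<n}\alpha_k .$$

This contradicts $x_n\to0$. □

## 4 Conclusions

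With arbitrary bounded metrics, vanishing learning rates cannot replace the growth of the mini-batch in (2). On standard problems, omitting even one component at each iteration allows the iterates to converge far from the solution. The worst-case stationarity error is of order $(\sqrt\kappa-1)\sigma$. For decomposable regularizers, a family of metrics is safe for all losses exactly when its members agree on the directions normal to every active manifold.

Three questions remain open. Theorem 2.2 does not cover non-stationary points that are critical on their own active manifold. The proof of Lemma 3.1 relies on rare events and gives no useful rate. Our positive results also do not cover metrics that depend on the current mini-batch.

## References

[1] Krklec Jerinkić, N., Porta, F., Ruggiero, V., Trombini, I.: Variable metric proximal stochastic gradient methods with additional sampling.

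[2] Bonettini, S., Loris, I., Porta, F., Prato, M.: Variable metric inexact line-search-based methods for nonsmooth optimization. SIAM J. Optim. **26**, 891–921 (2016)

[3] Wang, X., Ma, S., Goldfarb, D., Liu, W.: Stochastic quasi-Newton methods for nonconvex stochastic optimization. SIAM J. Optim. **27**, 927–956 (2017)

[4] Davis, D., Drusvyatskiy, D.: Stochastic model-based minimization of weakly convex functions. SIAM J. Optim. **29**, 207–239 (2019)

[5] Davis, D., Drusvyatskiy, D., Kakade, S., Lee, J.D.: Stochastic subgradient method converges on tame functions. Found. Comput. Math. **20**, 119–154 (2020)

[6] Yun, J., Lozano, A.C., Yang, E.: Adaptive proximal gradient methods for structured neural networks. Adv. Neural Inf. Process. Syst. **34** (2021)

[7] Fort, G., Moulines, E.: Stochastic variable metric proximal gradient with variance reduction for non-convex composite optimization. Stat. Comput. **33**, 65 (2023)

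[8] Alacaoglu, A., Malitsky, Y., Cevher, V.: Convergence of adaptive algorithms for weakly convex constrained optimization. arXiv:2006.06650 (2020)

[9] Labarrière, H., Molinari, C., Villa, S., Rosasco, L.: SGD for variational inference: tackling unbounded variance via preconditioning and dynamic batching. arXiv:2605.07531 (2026)

[10] Reddi, S.J., Kale, S., Kumar, S.: On the convergence of Adam and beyond. In: International Conference on Learning Representations (2018)

[11] Taniguchi, S., et al.: ADOPT: modified Adam can converge with any $\beta_2$ with the optimal rate. Adv. Neural Inf. Process. Syst. **37** (2024)

[12] Bertsekas, D.P.: Projected Newton methods for optimization problems with simple constraints. SIAM J. Control Optim. **20**, 221–246 (1982)

[13] Duchi, J.C., Ruan, F.: Asymptotic optimality in stochastic optimization. Ann. Statist. **49**, 21–48 (2021)

[14] Reimann, P.: Brownian motors: noisy transport far from equilibrium. Phys. Rep. **361**, 57–265 (2002)

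[15] Shapiro, A.: On a class of nonsmooth composite functions. Math. Oper. Res. **28**, 677–692 (2003)

[16] Fayolle, G., Malyshev, V.A., Menshikov, M.V.: Topics in the Constructive Theory of Countable Markov Chains. Cambridge University Press (1995)

[17] Ghadimi, S., Lan, G., Zhang, H.: Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. Math. Program. **155**, 267–305 (2016)

[18] Robbins, H., Siegmund, D.: A convergence theorem for non negative almost supermartingales and some applications. In: Optimizing Methods in Statistics, pp. 233–257. Academic Press (1971)

## A Auxiliary results

### A.1 Proof of Lemma 2.2

The map $\Phi$ is a $C^1$ diffeomorphism near $z$, and $h_K(y)=(R-R_0)(\Phi^{-1}(y,0))$ for small $y$. By Assumption 1, $h_K$ is Lipschitz on its domain near $0$. Homogeneity extends this to the whole domain.

The Fréchet subdifferential obeys the chain rule under $C^1$ diffeomorphisms, and it coincides with the convex subdifferential for convex functions. The optimality condition for $x^+$ is therefore

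$$x^+-x=-\alpha S^{-1}\big(g+\nabla R_0(x^+)+c'(x^+)^Ts\big),\qquad s\in\partial h_K(y^+).$$

By (4), $x^+-x=O(\alpha)$. Since $c'$ has full rank, $s$ is bounded. As $x\to z$ and $\alpha\to0$, uniformly in $S$ and $g$,

$$c'(x^+)^Ts=J^T(s,0)+o(1),\qquad\Phi(x^+)-\Phi(x)=J(x^+-x)+o(\alpha).$$

Hence $\Phi(x^+)-\Phi(x)=-\alpha Q(\tilde g+(s,0))$, with $\tilde g=J^{-T}(g+\nabla R_0(z))+o(1)$. The first block row is the first equation in (6). Subtracting $T$ times it from the second block row gives the second. □

### A.2 A drift lemma

**Lemma A.1.** *Let $\{Z_k\}$ be adapted, let $k_0\le k_1$ be stopping times with $k_0$ finite, and let $C,\delta>0$. For $k_0\le k<k_1$, suppose that $|\Delta Z_k|\le C\alpha_k$, and that $\mathbb E_k[\Delta Z_k]\le-\delta\alpha_k$ whenever $Z_k>C\alpha_k$. Let $M_k$ be the martingale part of $Z_k-Z_{k_0}$, stopped at $k_1$. Then*

$$Z_k\le\max\{Z_{k_0},2C\alpha_{k_0}\}+2\sup_j|M_j|\quad(k_0\le k\le k_1),\qquad\mathbb E_{k_0}\big[\sup_jM_j^2\big]\le4C^2\sum_{j\ge k_0}\alpha_j^2,$$

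*and $\limsup Z_k\le0$ a.s. on $\{k_1=\infty\}$.*

*Proof.* The second bound is Doob's inequality, and it implies that $M_k$ converges a.s.

Let $j$ be the last index in $[k_0,k)$ with $Z_j\le C\alpha_j$. Then $Z_k\le2C\alpha_j+M_k-M_{j+1}$. If there is no such index, then $Z_k\le Z_{k_0}+M_k$. This proves the first bound.

On $\{k_1=\infty\}$ there are infinitely many indices with $Z_j\le C\alpha_j$. Otherwise the drift would send $Z_k$ to $-\infty$ while it stays positive. Thus $j\to\infty$ as $k\to\infty$, and the last claim follows. □
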